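# Adaptive inverse estimation of linear functionals in Hilbert scales with a noisy operator and a noisy representer

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62G20, 65R30.

*Key words and phrases.* Adaptive estimation, Hilbert scales, linear functionals, minimax risk, noisy operator, noisy representer.

**Abstract.** Goldenshluger and Pereverzev showed that $\langle f,x\rangle$ can be estimated from a noisy observation of $Ax$, at a logarithmic price, without knowing the smoothness of $x$ or $f$. Their estimator uses $A$ and $f$ exactly. We prove that the price is at most a power of a logarithm even when $Ax$, $A$ and $f$ are all observed with noise, at three unrelated noise levels. We determine the minimax risk of this problem to the same precision. For rough $x$ it contains a stretched exponential factor, whose exact constant depends on the ratio of the two constants in the link condition.

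## 1 Introduction

Let $A$ be a compact injective linear operator between real separable Hilbert spaces $\mathbb X$ and $\mathbb Y$, and let $x$ solve $Ax=y$. We wish to estimate $l=\langle f,x\rangle$ from
$$y_\varepsilon=Ax+\varepsilon\xi,\qquad A_\delta=A+\delta\,\Xi,\qquad f_\sigma=f+\sigma\zeta. \tag{1}$$
The noise levels $\varepsilon\in(0,1)$ and $\delta,\sigma\in[0,1)$ are known. In the *white noise model* the coordinates of $\xi,\zeta$ and the matrix entries of $\Xi$, in any orthonormal bases, are independent standard normal variables. In the *density observation model* the data are i.i.d. samples (Section 3.2).

Goldenshluger & Pereverzev (2001) [G&P below] treat the case $\delta=\sigma=0$. Let $x$ and $f$ have smoothness $\mu$ and $\nu$, and let $A$ have degree of ill-posedness $a$. Their Theorem 3.1 gives an estimator that uses neither $\mu$ nor $\nu$ and has risk of order $(\varepsilon^2\ln\varepsilon^{-1})^{(\mu+\nu)/(\mu+a)}$. It requires $\nu$ to lie on a known grid, and it assumes a lower bound on the variance, their condition (F). Adaptation with known $A$ and $f$ is now well understood. Klemelä & Tsybakov (2001) find exact constants, Cai & Low (2005) characterize its price by moduli of continuity, and Laurent, Ludeña & Prieur (2008) prove oracle inequalities.

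With a noisy operator, Efromovich & Koltchinskii (2001) and Hoffmann & Reiss (2008) recover $x$ in norm at the usual rate, with $\max(\varepsilon,\delta)$ in place of $\varepsilon$. The closest work on functionals is Breunig & Johannes (2016). They estimate a known functional adaptively in instrumental regression, assuming Sobolev smoothness above $3/2$ in dimension one. These methods invert a noisy Galerkin matrix, which confines them to resolutions where that matrix is stable. Johannes & Siebel (2026) consider an unknown multiplicative convolution, which a known transform diagonalizes.

**Example 1.** A concentration $x$ is measured by an instrument whose response $A$ is known only through calibration. The target is the total exposure $\int fx$, where the population density $f$ is known only through a survey. Here the smoothness of $f$ cannot be computed, even in principle.

We extend the theorem of G&P to the full model (1). Theorem 3.1 bounds the risk of one estimator for all $\mu>0$, all $-\mu<\nu<a$ and all ratios of the noise levels. Theorem 3.2 shows that knowing $\mu$ and $\nu$ can gain at most a power of a logarithm. We do not determine the best power. For $\delta=0$, Theorem 3.3 gives explicit logarithmic factors and recovers the rate of G&P without the grid or (F).

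Section 2 contains the assumptions and the regularization method. Section 3 defines the estimator and states the results, Section 4 returns to Example 1, and Section 5 gives the proofs.

## 2 Hilbert scale setup

Let $L$ be self-adjoint with compact inverse and smallest eigenvalue $1$, and put $\|u\|_\lambda=\|L^\lambda u\|$. Let $\mathbb X_t$ be the span of the eigenvectors with eigenvalue at most $e^t$, and let $P_t$ be the orthogonal projection on it. The range of $\Pi_j=P_j-P_{j-1}$, $j=0,1,\dots$, is called the $j$th *shell*.

The class $\mathcal A$ consists of the operators satisfying the following conditions, with known constants $a,\kappa,K>0$, $0<d<D$ and $0<\tau\le a$.

**(A)** $d\|u\|_{-a}\le\|Au\|\le D\|u\|_{-a}$ for all $u\in\mathbb X$.

**(B)** For known orthogonal projections $Q_t$ in $\mathbb Y$ of rank at most $Ke^{\kappa t}$,
$$\|(I-Q_{t+h})Au\|\le Ke^{-\tau h}\|u\|_{-a},\qquad u\in\mathbb X_t,\quad t,h\ge0 .$$

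Condition (A) is that of G&P. Condition (B) locates the range of $A$ approximately; Section 4 verifies it for Sobolev scales. If $Ke^{-\tau h}<d$, then $Q_{t+h}A$ is injective on $\mathbb X_t$. Hence $\dim\mathbb X_t\le Ce^{\kappa t}$.

For $\mu>0$ and $-\mu<\nu<a$ let
$$W_\mu(M)=\{x:\|x\|_\mu\le M\},\qquad F_\nu(N)=\{f:\|\Pi_jf\|_a\le Ne^{(a-\nu)j}\ \text{for all } j\}.$$
The class $F_\nu(N)$ contains the ball $W_\nu(N)$ used by G&P. The risk is
$$\mathcal R[\hat l]=\sup\{\mathbb E|\hat l-l|^2:\ A\in\mathcal A,\ x\in W_\mu(M),\ f\in F_\nu(N)\}.$$

**The rate.** Put
$$\eta=\max(\varepsilon,\delta),\quad \ell=\ln\frac1\eta,\quad b=a+\frac\kappa2,\quad J=\frac1b\ln\frac1\delta,$$
$$\bar d=\frac{D+d}2,\quad\rho=\frac{D-d}{D+d},\quad\gamma=\ln\frac1\rho .$$
The level $J\le\infty$ is the one at which the Galerkin matrix of $A_\delta$ ceases to be stable. Let $T>0$ be the unique root of
$$\frac{(\mu+a)b}{\gamma}(T-J)_+^2+\max\{(\mu+a)T,\ (\mu+\nu+b)T+\ln\sigma\}=\ell, \tag{2}$$
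and define
$$\psi=\sigma+e^{-(\mu+\nu)T}.$$
Then $T\le\ell/a$ and $\psi\ge\eta$. Since $J\ge\ell/b$, also $T\asymp\ell$.

To make $\psi$ explicit, let $\Delta=\ell-\max\{(\mu+a)J,(\mu+\nu+b)J+\ln\sigma\}$, with $\Delta=-\infty$ if $\delta=0$. If $\Delta\le0$, then $T\le J$. Otherwise (2) reads $(\mu+a)b\gamma^{-1}(T-J)^2+O(T-J)=\Delta$. Therefore
$$\psi\asymp\begin{cases}\sigma+\eta^{\frac{\mu+\nu}{\mu+a}}+(\eta\sigma)^{\frac{\mu+\nu}{\mu+\nu+b}},&\Delta\le0,\\[6pt] \sigma+\delta^{\frac{\mu+\nu}b}\exp\Big\{-(\mu+\nu)\sqrt{\dfrac{\gamma\Delta}{b(\mu+a)}}\Big\},&\Delta>0.\end{cases} \tag{3}$$

Below, $\Gamma$ denotes powers of $\ell$ whose exponents depend only on $a,d,D,\kappa,\tau,K$. Constants $C$ may also depend on $\mu,\nu,M,N$. Both may change from line to line. Except in Theorem 3.3, $\eta$ is small in terms of all these parameters.

**Independent copies.** Let $m=\lceil\ell^9\rceil$. Draw auxiliary white noises $\xi_1,\dots,\xi_m$ with average $\bar\xi$. The observations $y_\varepsilon+\varepsilon\sqrt m(\xi_p-\bar\xi)$ are independent and have noise level $\varepsilon\sqrt m$ [cf. Nemirovski (2000)]. Treat $A_\delta$ and $f_\sigma$ likewise. This gives independent unbiased copies $\hat y,\hat A,\hat f$ with
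$$\operatorname{Var}\langle\hat y,\phi\rangle\le\Gamma\varepsilon^2,\quad \operatorname{Var}\langle\hat Au,\phi\rangle\le\Gamma\delta^2,\quad\operatorname{Var}\langle\hat f,u\rangle\le\Gamma\sigma^2 \tag{4}$$
for unit vectors $u,\phi$.

**Regularization.** Write $B=AL^a$ and $z=L^{-a}x$. Then $y=Bz$, $d\|u\|\le\|Bu\|\le D\|u\|$, and $\|z-P_tz\|\le Me^{-(\mu+a)t}$.

Fix a constant $C_0$. For an integer $0\le i\le\lceil\ell\rceil$ and a trial smoothness $\theta\in\Theta:=\ell^{-1}\mathbb Z\cap[0,\ln\ell]$, set
$$\eta_i=\eta e^i,\qquad J_0=\min(J,\ell/a)-C_0\ln\ell,\qquad T_{i,\theta}=J_0+\sqrt{\frac{\gamma i}{b(\theta+a)}} .$$
Let $c=\gamma/(\theta+a)$, $t_s=cs$, $k=\lceil T_{i,\theta}/c\rceil\le\ell^2$ and $h=3\tau^{-1}\ln\ell$. Put $B_s=Q_{t_s+h}BP_{t_s}$. Starting from $\tilde z_{-1}=\tilde z_0=0$, iterate
$$\tilde z_s=\tilde z_{s-1}+\rho^2(\tilde z_{s-1}-\tilde z_{s-2})+\bar d^{-2}(\hat B_s')^*(\hat y_s-\hat B_s''\tilde z_{s-1}),\qquad 1\le s\le k. \tag{5}$$
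Here $\hat B'_s,\hat B''_s$ and $\hat y_s$ are the versions of $B_s$ and $Q_{t_s+h}y$ computed from three fresh copies. The output is $\tilde z_{i,\theta}:=\tilde z_k$.

This is the heavy-ball method of Polyak (1964), run on growing spaces as in cascadic multigrid [Bornemann & Deuflhard (1996)]. It estimates a polynomial approximation of the inverse without bias. That idea is used by Lepski, Nemirovski & Spokoiny (1999) for norms and by Kong & Valiant (2018) for inverse matrices.

**Lemma 2.1.** *For $0\le s\le k$, $\ \|\mathbb E\tilde z_s-z\|\le\Gamma e^{-(\min(\theta,\mu)+a)t_s}$.*

**Lemma 2.2.** *If $C_0$ is large enough in terms of $a,d,D,\kappa,\tau,K$, then $\operatorname{Var}\langle u,\tilde z_{i,\theta}\rangle\le\Gamma\eta_i^2\|u\|^2$ for all $u$.*

The exponents in these two bounds do not depend on $C_0$. The lemmas say that amplifying the noise by $e^i$ buys about $\sqrt i$ levels beyond the stability limit.

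## 3 Adaptive estimator

We estimate separately the contribution $l_j=\langle G,z\rangle$ of each shell $j\le\lceil\ell/a\rceil$, where $G=\Pi_jL^af$. Fix $j$, and put $n=e^{\kappa j}$ and $\varsigma=\sigma e^{aj}$.

The bias in $l_j$ is bounded by $\|G\|$ times the bias in $z$, and neither factor is known. A norm in dimension $n$ can be estimated to within $n^{1/4}$ times the noise level [cf. Ingster & Suslina (2003)]. An inner product of two noisy vectors has error of order at least $n^{1/2}$ times the product of the noise levels. So whenever the bias matters, at least one of its two factors can be measured. The estimator runs one test for each possibility.

Let $\hat G=\Pi_jL^a\hat f$ and $Z=\Pi_j(\tilde z_{i,\theta}-\tilde z_{i,\theta'})$, and let $\hat G',Z'$ be independent replicates. Write med for the median of $2\lceil\ell^2\rceil+1$ independent replicates. Define
$$\hat l_{i,\theta}=\operatorname{med}\langle\hat G,\tilde z_{i,\theta}\rangle,\qquad \hat N=(\operatorname{med}\langle\hat G,\hat G'\rangle)_+^{1/2},\qquad \hat d_{i,\theta,\theta'}=(\operatorname{med}\langle Z,Z'\rangle)_+^{1/2}.$$
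For small $\eta$, the $m$ copies suffice for all these statistics in all shells. With $\Lambda=\ell^{C_0}$ put
$$\bar N=\hat N+\Lambda\varsigma n^{1/4},\qquad r_i=\Lambda[\eta_i(\bar N+\varsigma\sqrt n)+\sigma],\qquad \beta_{i,\theta}=e^{-(\theta+a)\max(T_{i,\theta},\,j-1)} .$$
Note that $\beta_{i,\theta}$ is non-increasing in both $i$ and $\theta$.

*Step 1.* For each $i$, let $\hat\theta_i$ be the largest $\theta\in\Theta$ such that, for all $\theta'<\theta$ in $\Theta$,
$$|\hat l_{i,\theta}-\hat l_{i,\theta'}|\le2\Lambda\bar N\beta_{i,\theta'}+2r_i\quad\text{and}\quad \hat d_{i,\theta,\theta'}\le2\Lambda\beta_{i,\theta'}+\Lambda\eta_in^{1/4}. \tag{6}$$

*Step 2.* Start from $0$ and project successively on the intervals $I_i=[\hat l_{i,\hat\theta_i}-3r_i,\ \hat l_{i,\hat\theta_i}+3r_i]$, $i=0,\dots,\lceil\ell\rceil$. Call the result $\hat l_j$.

The estimator $\hat l_+$ is $\sum_j\hat l_j$, truncated to $[-\ell,\ell]$. It uses none of $\mu,\nu,M,N$. Both steps are variants of the method of Lepski (1990), and the second is close to the interval rule of Goldenshluger & Nemirovski (1997).

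### 3.1 White noise model

**Theorem 3.1.** *There is $C_0=C_0(a,d,D,\kappa,\tau,K)$ with the following property. For all $\mu>0$, $-\mu<\nu<a$ and $M,N>0$ there are $C,\eta_*>0$, independent of $\varepsilon,\delta,\sigma$, such that*
$$\mathcal R[\hat l_+]\le\ell^{C}\psi^2\qquad\text{whenever }\eta\le\eta_* .$$

**Theorem 3.2.** *Let $\mathbb Y=\mathbb X$, $Q_t=P_t$ and $K\ge2De^{\tau(1+\gamma/a)}$. Suppose that $\operatorname{rank}(P_t-P_{t-1})\ge c_0e^{\kappa t}$ for some $c_0>0$ and all large $t$. For all $\mu,\nu,M,N$ as above there are $C,\eta_*>0$, independent of $\varepsilon,\delta,\sigma$, such that*
$$\inf_{\hat l}\mathcal R[\hat l]\ge\ell^{-C}\psi^2\qquad\text{whenever }\eta\le\eta_* .$$
*This remains true with $W_\nu(N)$ in place of $F_\nu(N)$.*

Thus $\hat l_+$ is fully adaptive in the sense of G&P. When $\Delta\asymp\ell$, the exponential factor in (3) is smaller than every negative power of $\ell$. The two theorems then identify its constant exactly, unless the term $\sigma$ dominates. In other models, Lu (2026) finds a minimax rate that depends on a condition number, and Aronow & Lopatto (2026) obtain bounds with a stretched exponential factor.

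For $\delta=0$ a simpler estimator gives a non-asymptotic bound. Let $\hat z_j=(B|_{\mathbb X_j})^+y_\varepsilon$ be the least squares solution in $\mathbb X_j$. Put $\hat g_j=P_jL^af_\sigma$ and $u_j^2=8\ln(j+2+\|\hat g_j\|)$. Starting from $0$, project successively on the intervals with centres $\langle\hat g_j,\hat z_j\rangle$ and radii $\varepsilon d^{-1}u_j\|\hat g_j\|$, $j=0,1,\dots$. Let $\hat l_\circ$ be the lower limit of this sequence.

**Theorem 3.3.** *Let $\delta=0$, $\varepsilon\le M/2$ and $\varepsilon_*=(\varepsilon/M)\sqrt{\ln(M/\varepsilon)}$. Then, with $C$ independent of $\varepsilon,\sigma,M$,*
$$\mathcal R[\hat l_\circ]^{1/2}\le CM\Big\{\varepsilon_*^{\frac{\mu+\nu}{\mu+a}}+(\varepsilon_*\sigma)^{\frac{\mu+\nu}{\mu+\nu+b}}+\sigma\Big\}.$$
*If $\sigma=0$, condition (B) is not needed.*

For $\sigma=0$ this is the rate of G&P, with the power of $M$ as in their display (14). That case is standard by now, and is included to show that nothing is lost. The middle term is analogous to the adaptive rate of Efromovich & Low (1996) for quadratic functionals.

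### 3.2 Density model

Suppose we have three independent i.i.d. samples, of sizes $\varepsilon^{-2},\delta^{-2},\sigma^{-2}$, of unbiased estimates $\hat y_1,\hat A_1,\hat f_1$ of $y,A,f$. A zero noise level means exact knowledge. We assume only the following.

**(P)** For unit vectors $u,\phi$, the variances of $\langle\hat y_1,\phi\rangle$, $\langle\hat A_1u,\phi\rangle$ and $\langle\hat f_1,u\rangle$ are bounded by a constant, which need not be known.

Split each sample into $m$ groups and use the group averages as copies. If $\sigma^{-2}<m$, set $\hat l_+=0$.

**Theorem 3.4.** *Theorem 3.1 holds in this model, uniformly over the distributions satisfying (P) with a given constant.*

Gaussian samples satisfy (P), so Theorem 3.2 shows that the bound is again sharp up to powers of $\ell$.

## 4 Weighted integrals on the torus

In Example 1 let $\mathbb X=\mathbb Y=\mathbb L_2(\mathbb T^\kappa)$, let $L$ generate the Sobolev scale, and let $Q_t=P_t$. Counting lattice points gives the rank conditions. If $\|Au\|_\tau\le K\|u\|_{\tau-a}$, then for $u\in\mathbb X_t$
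$$\|(I-P_{t+h})Au\|\le e^{-\tau(t+h)}\|Au\|_\tau\le Ke^{-\tau h}\|u\|_{-a},$$
which is (B). Hence every injective elliptic pseudodifferential operator of order $-a$ belongs to some class $\mathcal A$.

Take $\delta=\varepsilon$ and $\sigma=\varepsilon^q$ with $q>0$. Then $\Delta=w\ell/b$, where $w=\min\{\kappa/2-\mu,\ bq-\mu-\nu\}$. By (3),
$$\psi\asymp\begin{cases}\varepsilon^{\frac{\mu+\nu}{\mu+a}}+\varepsilon^q,&w\le0,\\[4pt] \varepsilon^{\frac{\mu+\nu}{b}}\exp\Big\{-\dfrac{\mu+\nu}{b}\Big(\dfrac{w}{\mu+a}\,\ln\dfrac{D+d}{D-d}\,\ln\dfrac1\varepsilon\Big)^{1/2}\Big\},&w>0.\end{cases}$$
For $w\le0$ the power rate of G&P survives, apart from the term $\varepsilon^q$. For $w>0$ the exponent changes, and the noise in $f$ affects the rate only through the stretched exponential factor. The estimator $\hat l_+$ attains both rates, up to logarithms, without knowing which case holds.

## 5 Proofs

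### 5.1 The iteration

**Lemma 5.1.** *Let $\phi_s\in\mathbb X_{t_s}$, $w_{-1}=w_0=0$ and*
$$w_s=(1+\rho^2-\bar d^{-2}B_s^*B_s)w_{s-1}-\rho^2w_{s-2}+\phi_s,\qquad 1\le s\le k. \tag{7}$$
*Then $w_s=\sum_{p\le s}\Psi_{s,p}\phi_p$, where the $\Psi_{s,p}$ are deterministic linear maps with $\|\Psi_{s,p}\|\le2k\rho^{s-p}$.*

*Proof.* By linearity it suffices to treat a single impulse $\phi$ at time $p$. The spectrum of $\bar d^{-2}B^*B$ lies in $[(1-\rho)^2,(1+\rho)^2]$. Hence $H=(2\rho)^{-1}(1+\rho^2-\bar d^{-2}B^*B)$ is a self-adjoint contraction. The vectors $u_s=\rho^{p-s}w_s\in\mathbb X_{t_s}$ satisfy $u_{p-1}=0$, $u_p=\phi$ and, for $s>p$,
$$u_s=(2P_{t_s}H+E_s)u_{s-1}-u_{s-2},\qquad E_s=\rho^{-1}\bar d^{-2}P_{t_s}B^*(I-Q_{t_s+h})BP_{t_s}.$$
By (B), $\|E_s\|\le C\ell^{-6}$.

First omit $E_s$, and consider the usual leapfrog energy $\mathcal E_s=\|u_s\|^2+\|u_{s-1}\|^2-2\langle u_s,Hu_{s-1}\rangle$. We have
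$$\mathcal E_s-\mathcal E_{s-1}=\langle u_s-u_{s-2},\ u_s+u_{s-2}-2Hu_{s-1}\rangle=0,$$
because the first factor lies in $\mathbb X_{t_s}$ and the second is orthogonal to it. Thus $(\|u_s\|-\|u_{s-1}\|)^2\le\mathcal E_s=\|\phi\|^2$, and so $\|u_s\|\le k\|\phi\|$.

Now treat the terms $E_su_{s-1}$ as further impulses. This gives $\max_s\|u_s\|\le k\|\phi\|+Ck^2\ell^{-6}\max_s\|u_s\|$. Since $k\le\ell^2$, the lemma follows. ∎

**Proof of Lemma 2.1.** By independence, $\mathbb E\tilde z_s$ satisfies (5) without noise. Put $z_s=P_{t_s}z$ for $s\ge1$, and $z_{-1}=z_0=0$. Then $w_s=\mathbb E\tilde z_s-z_s$ solves (7) with
$$\phi_s=-z_s+(1+\rho^2)z_{s-1}-\rho^2z_{s-2}+\bar d^{-2}B_s^*B(z-z_{s-1}).$$
Let $\lambda=\min(\theta,\mu)+a$, so that $\lambda c\le\gamma$. Then $\|\phi_s\|\le C\|z-z_{s-2}\|\le Ce^{-\lambda t_s}$ and $\rho^{s-p}\le e^{-\lambda(t_s-t_p)}$. Lemma 5.1 gives $\|w_s\|\le Ck^2e^{-\lambda t_s}$. It remains to add $\|z-z_s\|\le Me^{-\lambda t_s}$. ∎

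**Proof of Lemma 2.2.** Let $V_s=\sup_{\|u\|=1}\operatorname{Var}\langle u,\tilde z_s\rangle$ and $\omega_s=\delta^2e^{2bt_s}$. Let $\hat R=\hat y_s-\hat B''_s\tilde z_{s-1}$. Its conditional mean given the past is $R=Q_{t_s+h}B(z-\tilde z_{s-1})$. The centred iterates solve (7) with the martingale differences $\phi_s=\bar d^{-2}[(\hat B'_s)^*\hat R-B_s^*R]$.

By (4), the conditional covariance of $\hat R$ has norm at most $v=\Gamma(\varepsilon^2+\delta^2\|\tilde z_{s-1}\|_a^2)$. Both $\mathbb X_{t_s}$ and the range of $Q_{t_s+h}$ have dimension at most $\Gamma e^{\kappa t_s}$. For a unit vector $u\in\mathbb X_{t_s}$,
$$\bar d^2\langle u,\phi_s\rangle=\langle B_su,\hat R-R\rangle+\langle(\hat B'_s-B_s)u,\hat R\rangle .$$
The two terms are conditionally uncorrelated. So the conditional second moment is at most
$$D^2v+\Gamma\delta^2e^{2at_s}(\|R\|^2+e^{\kappa t_s}v).$$

Lemma 2.1 gives $\|\mathbb E\tilde z_{s-1}-z\|\le\Gamma e^{-at_s}$. Hence
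$$\|\mathbb E\tilde z_{s-1}\|_a\le\|x\|+e^{at_s}\|\mathbb E\tilde z_{s-1}-P_{t_s}z\|\le\Gamma .$$
Also $\mathbb E\|\tilde z_{s-1}-\mathbb E\tilde z_{s-1}\|^2\le\Gamma e^{\kappa t_s}V_{s-1}$. Therefore both $\mathbb Ev$ and $\delta^2e^{2at_s}\mathbb E\|R\|^2$ are at most $\Gamma(\eta^2+\omega_sV_{s-1})$. Lemma 5.1 and orthogonality of martingale differences now yield
$$V_s\le U_s:=\Gamma\sum_{p\le s}(1+\omega_p)(\eta^2+\omega_pV_{p-1}).$$
Fix this $\Gamma\ge1$. Then $U_s\le(1+\Gamma\omega_s)^2(U_{s-1}+\Gamma\eta^2)$, so that
$$V_k\le k\Gamma\eta^2\prod_{s\le k}(1+\Gamma\omega_s)^2. \tag{8}$$

Choose $C_0$ with $\ell^{2bC_0}\ge\Gamma e^{4b\gamma/a}$. Then $\Gamma\omega_s\le e^{2b(t_s-2c-J_0)}$. Since $t_k-c\le T_{i,\theta}$ and $\ln(1+e^{2bt})\le2bt_++e^{-2b|t|}$,
$$\sum_{s\le k}\ln(1+\Gamma\omega_s)\le\frac1c\int_{-\infty}^{T_{i,\theta}-J_0}\ln(1+e^{2bt})\,dt\le\frac{b(T_{i,\theta}-J_0)^2+b^{-1}}c=i+\frac{\theta+a}{b\gamma}.$$
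Insert this in (8) and recall that $\theta\le\ln\ell$. ∎

### 5.2 Upper bounds

The projection of a point $p$ on an interval $I$ lies within $\max\{|p-q|,\operatorname{dist}(q,I)\}$ of any point $q$. Consequently, if $\hat q$ results from projecting $0$ successively on $I_0,I_1,\dots$, then for every $i$
$$|\hat q-q|\le|I_i|+\sup_{i'\ge i}\operatorname{dist}(q,I_{i'}),\qquad|\hat q-q|\le|q|+\sup_{i'\ge0}\operatorname{dist}(q,I_{i'}). \tag{9}$$
The definitions of the classes give, with $C$ independent of $M$,
$$|l_j|\le CMe^{-(\mu+\nu)j}. \tag{10}$$

**Proof of Theorem 3.1.**

$1^0$. Fix a shell $j$ and let $m_{i,\theta}=\Pi_j\mathbb E\tilde z_{i,\theta}$. If $j-1\ge t_k$, then $m_{i,\theta}=0$ and $\|\Pi_jz\|\le Me^{-(\mu+a)(j-1)}$. Otherwise $t_k\ge\max(T_{i,\theta},j-1)$ and we apply Lemma 2.1. In both cases, for $C_0$ large,
$$\|m_{i,\theta}-\Pi_jz\|\le\Lambda\beta_{i,\theta}\quad(\theta\le\mu),\qquad\|m_{i,\theta}\|\le\Gamma e^{-aj}\quad(\text{all }\theta). \tag{11}$$

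Let $U,V$ be independent vectors in the shell, with covariances of norm at most $p^2,q^2$. Then
$$\operatorname{Var}\langle U,V\rangle\le q^2\|\mathbb EU\|^2+p^2\|\mathbb EV\|^2+Cnp^2q^2 .$$
By the Chebyshev and Hoeffding inequalities, each median is within two standard deviations of the mean of a single replicate, except with probability at most $e^{-\ell^2/4}$. Let $\Omega_0$ be the event that this holds for all medians in all shells. Then $\mathbb P(\Omega_0^c)\le\Gamma e^{-\ell^2/4}$.

For non-negative numbers, $|p^2-q^2|\le\alpha q+\beta^2$ implies $|p-q|\le\alpha+\beta$. Combine this with (4), (11) and Lemma 2.2. For $C_0$ large we get, on $\Omega_0$,
$$\|G\|\le\bar N\le\|G\|+2\Lambda\varsigma n^{1/4},\qquad|\hat l_{i,\theta}-\langle G,m_{i,\theta}\rangle|\le r_i, \tag{12}$$
$$\big|\hat d_{i,\theta,\theta'}-\|m_{i,\theta}-m_{i,\theta'}\|\big|\le\Lambda\eta_in^{1/4}. \tag{13}$$

$2^0$. Work on $\Omega_0$. Let $\theta_*=\lfloor\mu\ell\rfloor/\ell$ and $\beta_i=\beta_{i,\theta_*}$. By (11)–(13), $\theta_*$ passes both tests in (6), so $\hat\theta_i\ge\theta_*$. We claim that
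$$|\hat l_{i,\hat\theta_i}-l_j|\le3r_i+7\Lambda^2\|G\|\beta_i. \tag{14}$$
By (11) and (12), $|\hat l_{i,\theta_*}-l_j|\le r_i+\Lambda\|G\|\beta_i$. We may therefore assume $\hat\theta_i>\theta_*$ and use (6) with $\theta'=\theta_*$.

If $\|G\|\ge\varsigma n^{1/4}$, then $\bar N\le3\Lambda\|G\|$, and the first test gives (14).

If $\|G\|<\varsigma n^{1/4}$, the second test, (11) and (13) give $\|m_{i,\hat\theta_i}-\Pi_jz\|\le3\Lambda\beta_i+2\Lambda\eta_in^{1/4}$. Hence
$$|\hat l_{i,\hat\theta_i}-l_j|\le r_i+3\Lambda\|G\|\beta_i+2\Lambda\eta_i\varsigma\sqrt n,$$
which again implies (14).

$3^0$. By (14), $\operatorname{dist}(l_j,I_i)\le7\Lambda^2\|G\|\beta_i$, and this bound is non-increasing in $i$.

Let $j>T$. Since $\mu-\theta_*\le1/\ell$ and $j=O(\ell)$, we have $\beta_0\le Ce^{-(\mu+a)j}$. The second inequality in (9), together with (10), gives $|\hat l_j-l_j|\le\ell^C\psi$.

Let $j\le T$, and take $i=\lceil(\mu+a)b\gamma^{-1}(T-J)_+^2\rceil\le\lceil\ell\rceil$. Because $\theta_*\le\mu$ and $T\le\ell/a$, we have $T_{i,\theta_*}\ge T-C_0\ln\ell$. Thus $\|G\|\beta_i\le\ell^Ce^{-(\mu+\nu)T}$. Equation (2) gives
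$$\eta_i\max\{e^{(a-\nu)T},\ \sigma e^{bT}\}\le e^{1-(\mu+\nu)T}.$$
As $\varsigma\sqrt n=\sigma e^{bj}$, it follows from (12) that $r_i\le\ell^C\psi$. The first inequality in (9) yields $|\hat l_j-l_j|\le\ell^C\psi$.

Sum over the $O(\ell)$ estimated shells. The remaining shells contribute $O(\psi)$ by (10). Truncation does not increase the error, since $|l|\le\ell$. Finally, $\Omega_0^c$ contributes at most $4\ell^2\Gamma e^{-\ell^2/4}\le\eta^2\le\psi^2$ to the risk. ∎

**Proof of Theorem 3.4.** The preceding proofs use only that the copies are independent, unbiased and satisfy (4). Group averages have these properties. If $\sigma^{-2}<m$, then $|l|\le\ell^C\sigma$, and the zero estimator suffices. ∎

**Proof of Theorem 3.3.** Here constants do not depend on $M$. Let $\bar z_j=\mathbb E\hat z_j$. By (A), $\|\bar z_j-P_jz\|\le(D/d)Me^{-(\mu+a)j}$. Write
$$\langle\hat g_j,\hat z_j\rangle-l=[\langle P_jL^af,\bar z_j\rangle-l]+\sigma\langle\zeta,L^a\bar z_j\rangle+\langle\hat g_j,\hat z_j-\bar z_j\rangle .$$
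By (10) and $\|P_jf\|_a\le Ce^{(a-\nu)j}$, the first term is $O(Me^{-(\mu+\nu)j})$. Since $\|L^a\bar z_j-x\|\le CMe^{-\mu j}$ is summable, the supremum over $j$ of the modulus of the second term has second moment at most $CM^2\sigma^2$.

Given $\zeta$, the third term is centred Gaussian with standard deviation at most $\varepsilon\|\hat g_j\|/d$. A standard normal $Z$ satisfies $\mathbb E(|Z|-u)_+^2\le e^{-u^2/2}$. So the squared excesses of these terms over the interval radii have total expectation at most
$$\varepsilon^2d^{-2}\sum_j\mathbb E\big[\|\hat g_j\|^2e^{-u_j^2/2}\big]\le\varepsilon^2d^{-2}\sum_j(j+2)^{-2}.$$

Put $N_j=e^{(a-\nu)j}+\sigma e^{bj}$. Each moment of $\|\hat g_j\|/N_j$ is bounded uniformly in $j$; this uses $\dim\mathbb X_j\le Ce^{\kappa j}$ only if $\sigma>0$. Hence $\mathbb E[u_j^2\|\hat g_j\|^2]\le C(j+1)N_j^2$. By (9), for every $j$,
$$\mathcal R[\hat l_\circ]^{1/2}\le C\{Me^{-(\mu+\nu)j}+\varepsilon\sqrt{j+1}\,N_j+M\sigma\}.$$
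Take for $j$ the integer part of $\min\{\frac{\ln(1/\varepsilon_*)}{\mu+a},\frac{\ln(1/(\varepsilon_*\sigma))}{\mu+\nu+b}\}$, and note that $j+1\le C\ln(M/\varepsilon)$. ∎

### 5.3 Lower bound

The next lemma is a form of the information percolation bound of Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020). We include a proof, which follows the induction of the latter paper.

**Lemma 5.2.** *Consider a finite multigraph with two distinguished vertices $o,*$. Let $s_o=1$, and let the other vertices carry independent uniform signs $s_p$. For each edge $e=pq$ we observe $Y_e=h_es_ps_q+Z_e$, where the $Z_e$ are independent standard normal; $h_e=\infty$ means that $s_ps_q$ is observed exactly. Give $e$ the weight $\pi_e=\min(1,h_e^2)$. Then*
$$\mathbb E\big(\mathbb E[s_*\mid Y]\big)^2\le\sum_{\mathcal P}\prod_{e\in\mathcal P}\pi_e,$$
*where $\mathcal P$ runs over the self-avoiding paths from $o$ to $*$.*

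*Proof.* For a vertex set $S\ni o$ and an edge set $E$, let $q(S,E)=\mathbb E(\mathbb E[s_*\mid s_S,Y_E])^2$. Open each $e\in E$ independently with probability $\pi_e$. We show by induction on $|E|$ that $q(S,E)$ is at most the probability that open edges connect $S$ to $*$. A union bound then finishes the proof.

The claim is trivial if $*\in S$. If $*\notin S$ and no edge leaves $S$, flipping all signs outside $S$ shows that $q=0$. Otherwise take $e=uv$ with $u\in S$ and $v\notin S$. Let $E'=E\setminus\{e\}$, and let $\mathcal G$ be generated by $s_S,Y_{E'}$.

Write $\mathbb E[s_*\mid\mathcal G,s_v]=\alpha+\beta s_v$ with $\mathcal G$-measurable $\alpha,\beta$. Then $\mathbb E[s_*\mid\mathcal G,Y_e]=\alpha+\beta\,\mathbb E[s_v\mid\mathcal G,Y_e]$, and so
$$q(S,E)-q(S,E')=\mathbb E\big[\beta^2\operatorname{Var}(\mathbb E[s_v\mid\mathcal G,Y_e]\mid\mathcal G)\big],$$
$$q(S\cup\{v\},E')-q(S,E')=\mathbb E\big[\beta^2\operatorname{Var}(s_v\mid\mathcal G)\big].$$
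The ratio of the two conditional variances is at most $1$. For finite $h_e$, let $\lambda=\mathbb P(s_v=1\mid\mathcal G)$ and let $p_\pm$ be the densities of $Y_e$ given $s_v=\pm1$. The ratio then equals the left side of
$$\lambda(1-\lambda)\int\frac{(p_+-p_-)^2}{\lambda p_++(1-\lambda)p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2(1-e^{-h_e^2/2})\le h_e^2,$$
where the first inequality is Cauchy–Schwarz. Thus $q(S,E)\le(1-\pi_e)q(S,E')+\pi_eq(S\cup\{v\},E')$. The connection probability satisfies this recursion with equality. ∎

**Proof of Theorem 3.2.** Let $e_0$ be a unit eigenvector with $Le_0=e_0$. The two hypotheses $A=\bar dL^{-a}$, $x=Me_0$, $f=\pm\min(1,N)\sigma e_0$ differ by a Gaussian shift of size at most $2$. They give a lower bound of order $\sigma^2$. It remains to obtain the term $e^{-2(\mu+\nu)T}$.

$1^0$. *Levels.* Put $c=\gamma/(\mu+a)$. If $T\le J$, let $k=0$ and $t_1=T$. If $T>J$, let
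$$k=\lceil(T-J+\gamma/b)/c\rceil+1,\qquad t_1=J+b^{-1}\ln\ell .$$
Set $t_i=t_1+c(i-1)$. In both cases $T\le t_{k+1}\le T+C\ln\ell$, and $k=O(\sqrt\ell)$ by (2). Moreover,
$$(\mu+a)t_1+bck(k-1)\ge(\mu+a)T+\frac{(\mu+a)b}\gamma(T-J)_+^2. \tag{15}$$
For $T>J$ this follows from $c(k-1)\ge T-J+\gamma/b$.

Choose disjoint sets of eigenvectors of $L$, called layers,
$$\mathcal V_1,\ \mathcal U_1,\ \dots,\ \mathcal V_k,\ \mathcal U_k,\ \mathcal V_{k+1}=:\mathcal U_{k+1}.$$
A layer with index $i$ has $n_i=\lceil e^{\kappa t_i}/\ell\rceil$ elements, with eigenvalues in $(e^{t_i-1},e^{t_i}]$. The layers can be chosen in turn, since $2(k+1)n_i\le c_0e^{\kappa t_i}$. Let $u_i,v_i$ be the normalized sums of the elements of $\mathcal U_i,\mathcal V_i$.

$2^0$. *The parameters.* Put $\alpha_0=M/2$, $\alpha=e^{-(\mu+a)t_1}/\ell$ and $\chi=\mathbf 1\{\delta>\varepsilon\}$. Write $v\otimes u$ for the operator $\langle u,\cdot\rangle v$. Define
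$$U=I-\sum_{i=1}^k(u_i-v_i)\otimes(u_i-v_i),\qquad S=\chi\frac\alpha{\alpha_0}u_1\otimes e_0+\rho\sum_{i=1}^ku_{i+1}\otimes u_i,$$
$$B=\bar d\,U(I-S),\qquad z=\alpha_0e_0+\alpha\sum_{i=1}^{k+1}\rho^{i-1}u_i .$$
The operator $U$ is orthogonal and exchanges $u_i$ with $v_i$. Hence
$$B/\bar d=U-\rho\sum_{i=1}^kv_{i+1}\otimes u_i-\chi\frac\alpha{\alpha_0}v_1\otimes e_0,\qquad Bz=\bar d\,[\alpha_0e_0+(1-\chi)\alpha v_1]. \tag{16}$$

Since $\|S\|\le\rho$, the operator $BL^{-a}$ satisfies (A). Without the last term in (16), $B$ has norm at most $D$ and maps $\mathbb X_t$ into $\mathbb X_{t+1+\gamma/a}$. The last term contributes an operator of norm at most $De^{-\tau t_1}$ with range in $\mathbb X_{t_1}$. So (B) holds by the assumption on $K$. Also $\|z\|_{\mu+a}\le M/2+(k+1)/\ell\le M$.

Give each eigenvector in the layers an independent uniform sign, and give all other eigenvectors the sign $+1$. Let $\Sigma$ be the corresponding diagonal operator, and let $s_*$ be one more independent sign. Our prior is
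$$A=\Sigma BL^{-a}\Sigma,\qquad x=\Sigma L^az,\qquad f=s_*Ne^{(a-\nu)(t_{k+1}-1)}\,\Sigma L^{-a}u_{k+1}.$$
Since $\Sigma$ commutes with $L$, we have $A\in\mathcal A$, $x\in W_\mu(M)$ and $f\in W_\nu(N)$. Furthermore $l=s_*H$, where
$$H=Ne^{(a-\nu)(t_{k+1}-1)}\alpha\rho^k\ge\ell^{-C}e^{-(\mu+\nu)T}.$$
The Bayes risk is $H^2\{1-\mathbb E(\mathbb E[s_*\mid\text{data}])^2\}$. We show that the last expectation is $O(1/\ell)$.

$3^0$. *The graph.* In the eigenbasis, the coordinates of the data that depend on the signs have the form in Lemma 5.2. The vertices are $o=e_0$, the elements of the layers, and $*$. By (16) there are three kinds of edges.

(i) Edges from $o$ to $\mathcal V_1$. They come from $y_\varepsilon$ if $\chi=0$ and from $A_\delta$ if $\chi=1$. Their total weight is at most $C\alpha^2/\eta^2$.

(ii) Edges from $A_\delta$ within a layer or between consecutive layers. They occur only if $k\ge1$. Let $p$ lie in a layer with index $i$. The off-diagonal entries in row $p$ and column $p$ of $B$ have sum of squares at most $C/n_i$. Apart from that of $e_0$, the eigenvalues involved are at least $e^{t_i}/C$. So the total weight of these edges at $p$ is at most
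$$C\delta^{-2}e^{-2at_i}/n_i\le C\ell e^{-2b(t_i-J)}\le\tfrac12e^{-2bc(i-1)} .$$

(iii) One edge, from $f_\sigma$, between each element of the last layer and $*$. Its weight is at most
$$\pi_*:=\min\{1,\ C\ell\sigma^{-2}e^{-(2\nu+\kappa)t_{k+1}}\}\le C\ell\exp\{-2[(\nu+\kappa/2)T+\ln\sigma]_+\}.$$
The last step uses $t_{k+1}\ge T$ and $\sigma<1$.

$4^0$. *Counting paths.* Define $\Phi(*)=1$, and $\Phi=2\pi_*$ on the last layer. On an earlier layer with index $i$, let $\Phi$ be $e^{-2bc(i-1)}$ times its value on the next layer. Then $\Phi$ is non-decreasing along the layers. By (ii) and (iii),
$$\sum_{e=pq,\ q\ne o}\pi_e\Phi(q)\le\Phi(p)\qquad\text{for every }p\text{ in a layer}.$$
By induction on the maximal length, the sum of $\prod\pi_e$ over the self-avoiding paths from $p$ to $*$ that miss $o$ is at most $\Phi(p)$. On $\mathcal V_1$ we have $\Phi=2\pi_*e^{-2bck(k-1)}$. Lemma 5.2 and (i) give
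$$\mathbb E(\mathbb E[s_*\mid\text{data}])^2\le\frac C\ell\exp\Big\{2\big(\ell-(\mu+a)t_1-bck(k-1)-[(\nu+\kappa/2)T+\ln\sigma]_+\big)\Big\}.$$
By (15) and (2), the exponent is not positive. Hence the Bayes risk is at least $H^2/2$. ∎
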